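\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}
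\newcommand{\least}{\underline{\mathbf{A}}}
\newcommand{\eps}{\varepsilon}

\title[A Folk Theorem for Monotone-Follower Games]{Submodular Monotone-Follower Games with Positive Spillovers:\\ A Folk Theorem in Closed-Loop Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$-player stochastic games of multi-dimensional singular control in which the players observe each other's controls and react with a positive, but arbitrarily short, delay. The filtration is general, the horizon is finite or infinite, and there is neither a terminal cost nor a fuel constraint. Running costs are Lipschitz, submodular, strictly convex in the player's own control, and strictly decreasing in the opponents' controls. At every date, each player has a chance of later wanting to invest beyond any given level. Under these assumptions we prove that closed-loop Nash equilibria and subgame-perfect equilibria have the same outcomes. We characterize these outcomes exactly, by comparing each player's continuation cost with the value of a single-agent monotone-follower problem. In particular, pure subgame-perfect equilibria exist, and every open-loop Nash equilibrium is the outcome of one. We also identify each player's worst equilibrium cost. For continuously differentiable costs with nonvanishing marginal spillovers, we show that every open-loop equilibrium is strictly Pareto dominated by a subgame-perfect outcome.
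\end{abstract}
\maketitle

\section{Introduction}

This paper concerns stochastic games of singular control whose players can see, and respond to, what the others do. Over a horizon $T\in(0,\infty]$, player $i\in\{1,\dots,N\}$ builds up an adapted, c\`adl\`ag, nondecreasing process $A^i$ with values in $\R^d_+$. We think of it as her irreversible investment. She minimizes
\[
\mathcal J^i(A^i,A^{-i}):=\E\bigg[\int_0^T h^i_t(A^i_t,A^{-i}_t)\,dt+\int_{[0,T)}f^i_t\,dA^i_t\bigg],
\]
where $h^i\ge0$ is a random running cost and $f^i$ is a positive continuous price. Dianetti and Ferrari \cite{DF} named such games \emph{monotone-follower games}. They proved that \emph{open-loop} Nash equilibria exist when the costs are submodular. In an open-loop equilibrium every player is committed to her control and never reacts to a deviation. Closed-loop strategies are set aside in \cite[Remark 2.1]{DF} as an unsolved problem, because even their definition is delicate when controls are singular \cite{BP}.

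We solve the closed-loop game for submodular costs with \emph{positive spillovers}, meaning that $h^i$ is strictly decreasing in the opponents' controls. We also assume that $h^i$ is Lipschitz and strictly convex in the player's own control, and that investment opportunities never run out with certainty (Assumption \ref{H}). Strategies may depend on the whole observed past, but every reaction takes some positive time (Definition \ref{def.strategy}).

Let $M^i_\sigma(b,c)$ be the least conditional cost that player $i$ can achieve from time $\sigma$ on, starting at level $b$, if her opponents stay at level $c$ forever. This is the value of a classical single-agent problem. For a profile of controls $\bP$ with continuation costs $J^i_\sigma(\bP)$, consider the inequalities
\begin{equation}\label{intro}
J^i_\sigma(\bP)\le M^i_\sigma(P^i_{\sigma-},P^{-i}_\sigma)\qquad\text{for all players $i$ and all stopping times $\sigma$.}
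\end{equation}
Under the assumptions above we obtain three results.
\begin{enumerate}
\item A profile $\bP$ is the outcome of a subgame-perfect equilibrium \emph{if and only if} \eqref{intro} holds, with strict inequality whenever $P^{-i}$ increases immediately after $\sigma$. The same condition describes the outcomes of closed-loop Nash equilibria (Theorem \ref{main}).
\item Subgame-perfect equilibria exist in pure strategies on the given probability space. Every open-loop Nash equilibrium is the outcome of one (Theorem \ref{main}).
\item The worst equilibrium cost of player $i$ is $\E[M^i_0(0,0)]$ (Theorem \ref{worst}). If the costs are also continuously differentiable with nonvanishing marginal spillovers, then every open-loop equilibrium is strictly Pareto dominated by a subgame-perfect outcome (Theorem \ref{pareto}).
\end{enumerate}
No Markov property, symmetry or patience of the players is needed.

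\subsection{Background literature}
Open-loop equilibria of games of singular control were obtained for oligopolies in \cite{St12}, for public goods in \cite{FRS}, for submodular costs in \cite{DF}, and for linear-quadratic costs in \cite{D}. Feedback equilibria have been constructed in particular diffusion models, for instance in \cite{DeF,GTX,Kw}.

Back and Paulsen \cite{BP} showed that the open-loop strategies of a Cournot investment game are not subgame perfect. They also explained why natural feedback rules fail to determine an outcome; see \cite{SS} for this difficulty in general continuous-time games. The closest work on closed-loop singular control is that of Steg \cite{St24}. He introduces a notion of Markov perfect equilibrium which tolerates multiple outcomes, and he finds explicit equilibria of a symmetric Cournot duopoly driven by a geometric Brownian motion. Spillovers are negative in that model, so it lies outside our class.

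Irreversible actions with positive spillovers have been studied in discrete time, with stationary deterministic payoffs, by Gale \cite{Ga}, Lockwood and Thomas \cite{LT} and Matthews \cite{Ma}. Constraints of the type \eqref{intro} are familiar from that literature. They are easily seen to be sufficient when doing nothing is a dominant action, since the threat to stop forever is then credible. In our games that threat is never credible, because every player has investments of her own to make.

\subsection{Our results}
We outline the argument and the origin of its ingredients.
\smallbreak
\emph{The strategies.} A strategy is a time-consistent family of response maps indexed by stopping times, as in the timing games of \cite{RS}. Each map reacts with a delay, in the spirit of \cite{BM,BCR}. No profile of such strategies has two outcomes, and bounded profiles have exactly one (Proposition \ref{wellposed}).
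\smallbreak
\emph{The characterization.} After a deviation, the other players wind down their investments and wait. The deviator can end the standstill at any moment by a lump investment. Shortly afterwards everybody switches to the least open-loop equilibrium from the new position. The lump is chosen so that the deviator gains nothing from the resumption. She is then willing to make it at once, and so waiting for it is optimal for the others.

Punishments in which the deviator cooperates go back to Abreu \cite{Ab} and van Damme \cite{vD}, and fines play a similar role in games with transfers \cite{GK}. Threats that last only as long as the deviation appear in \cite{THL}. Here there are no transfers, and the lump changes the game permanently. The continuation equilibrium may even depend discontinuously on its size. Submodularity shows that the deviator's cost can only jump \emph{downwards} as the lump grows, which suffices to reach the required value exactly (Lemma \ref{settle}). It also keeps the lumps locally bounded away from zero. As a result, every history, however irregular, splits into locally finitely many phases.
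\smallbreak
\emph{Applications and examples.} The characterization reduces questions about equilibria to the verification of \eqref{intro}. We use it to compare closed-loop and open-loop costs. We then check our assumptions for investment with network benefits and for a tracking game.

\subsection{Organization of the paper}
Section \ref{sec.game} defines the closed-loop game. Section \ref{sec.settle} constructs the plans that follow a deviation. The main theorem is proved in Section \ref{sec.main}, and Section \ref{sec.app} contains applications and examples. Appendix \ref{app} adapts the open-loop theory of \cite{DF} to subgames.

\subsection{Notations}
For $x,y\in\R^m$, we write $xy$ for the scalar product and $|x|:=\sum_l|x^l|$. Order relations and lattice operations are componentwise. A scalar that is added to or compared with a vector acts on each component.

The set of stopping times with values in $[0,T]$ is $\mathcal T$, and the infimum of an empty set of times is $T$. Statements about quantities attached to $\sigma\in\mathcal T$ hold a.s.\ on $\{\sigma<T\}$, and costs counted from time $T$ are zero. A \emph{right neighbourhood} of $t$ is an interval $[t,t')$, where $t'>t$ may depend on $\omega$. For processes $X,Y$ we set
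\[
\delta(X,Y):=\inf\{t:\ X_t\ne Y_t\}.
\]
Finally, $s\succ t$ means that $s>t$ or $s=t=T$.

\section{The Closed-Loop Monotone-Follower Game}\label{sec.game}

\subsection{Definition of the Game}
Fix $N\ge2$, $d\ge1$, $T\in(0,\infty]$, and a probability space $(\Omega,\F,\mathbb P)$ with a filtration $(\F_t)_{t\in[0,T)}$ satisfying the usual conditions. Each $f^i$ is a continuous adapted process on $[0,T)$ with values in $(0,\infty)^d$, and $f:=(f^1,\dots,f^N)$. For each $a\in\R^{Nd}_+$, the process $h^i(a)$ is nonnegative and progressively measurable.

A \emph{position} is a pair $(\tau,a)$, where $\tau\in\mathcal T$ and $a$ is an $\F_\tau$-measurable vector in $\R_+^{Nd}$. A \emph{plan from} $(\tau,a)$ is an adapted, c\`adl\`ag, nondecreasing process $\bP=(P^1,\dots,P^N)$ on $[\tau,T)$ with $\bP_\tau\ge a$. We set $\bP_{\tau-}:=a$ and call $P^i$ a \emph{control from} $(\tau,a^i)$. The set of controls from $(0,0)$ is $\cA$. For stopping times $\sigma\ge\tau$ let
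\[
J^i_\sigma(\bP):=\E\bigg[\int_\sigma^T h^i_t(\bP_t)\,dt+\int_{[\sigma,T)}f^i_t\,dP^i_t\,\bigg|\,\F_\sigma\bigg]\in[0,\infty].
\]
The \emph{best reply} $R^i_\tau(a^i,P^{-i})$ is the control from $(\tau,a^i)$ that a.s.\ minimizes $J^i_\tau(\cdot,P^{-i})$. It exists and is unique under Conditions (\ref{H1})--(\ref{H3}) below, by Lemma \ref{open}. A plan from $(\tau,a)$ is an \emph{open-loop equilibrium} if each of its controls is the best reply to the others.

\begin{assumption}\label{H}
For every $i$ the following conditions hold.
\begin{enumerate}
\item\label{H1} For all $(\omega,t)$, the function $h^i_t(\cdot,c)$ is strictly convex and submodular for each $c$, and $h^i_t$ has decreasing differences:
\[
h^i_t(b',c')-h^i_t(b,c')\le h^i_t(b',c)-h^i_t(b,c)\qquad\text{if } b\le b',\ c\le c'.
\]
\item\label{H2} For all $(\omega,t)$, $h^i_t(b,c)$ is strictly decreasing in each coordinate of $c\in\R_+^{(N-1)d}$.
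\item\label{H3} There is a progressively measurable $\Lambda$ with $\E\int_0^T\Lambda_t\,dt<\infty$ such that
\[
h^i_t(0)\le\Lambda_t,\qquad |h^i_t(a)-h^i_t(a')|\le\Lambda_t|a-a'|.
\]
Moreover, $\E\int_0^T h^i_t(B_t,0)\,dt<\infty$ for every $B\in\cA$ with $\E\int_{[0,T)}f^i_t\,dB_t<\infty$.
\item\label{H4} For all $s<T$ and $n\in\mathbb N$, the stand-alone optimal control $U^{i,s}:=R^i_s(0,0)$ satisfies
\[
\mathbb P\big[\sup\nolimits_t|U^{i,s}_t|>n\,\big|\,\F_s\big]>0\quad\text{a.s.}
\]
\end{enumerate}
\end{assumption}

Condition (\ref{H1}) is the structural hypothesis of \cite{DF}. Condition (\ref{H4}) involves single-agent problems only, and Subsection \ref{sec.ex} gives a simple test for it.

For $\F_\sigma$-measurable $b$ and $c$, identify $c$ with a constant process and put
\[
M^i_\sigma(b,c):=J^i_\sigma\big(R^i_\sigma(b,c),c\big),\qquad M^i_\sigma(a):=M^i_\sigma(a^i,a^{-i}).
\]

\begin{definition}\label{def.sust}
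The \emph{surplus} of player $i$ at time $\sigma$ in a plan $\bP$ is
\[
\Sigma^i_\sigma(\bP):=M^i_\sigma(P^i_{\sigma-},P^{-i}_\sigma)-J^i_\sigma(\bP).
\]
A plan from $(\tau,a)$ is \emph{sustainable} if, for all $i$ and all stopping times $\sigma\ge\tau$, we have $\Sigma^i_\sigma(\bP)\ge0$, with strict inequality on the event
\begin{equation}\label{increase}
\{P^{-i}_t\ne P^{-i}_\sigma\ \text{for all } t>\sigma\}\in\F_\sigma .
\end{equation}
\end{definition}

\subsection{Closed-Loop Strategies and Equilibria}
In the next definition, $S^i(\tau,\bA)$ is the control of player $i$ if the history before $\tau$ is given by $\bA$, she follows her strategy from $\tau$ on, and her opponents go on with $A^{-i}$.

\begin{definition}\label{def.strategy}
A \emph{closed-loop strategy} of player $i$ is a map $S^i:\mathcal T\times\cA^N\to\cA$ with the following properties, for all $\bA,\bB\in\cA^N$ and all $\tau\le\sigma$ in $\mathcal T$.
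\begin{enumerate}[label=\textup{(S\arabic*)}]
\item\label{S1} $S^i(\tau,\bA)=A^i$ on $[0,\tau)$.
\item\label{S2} \emph{Reactions take time:} a.s.\ on the event $\{\bA=\bB\text{ on }[0,\tau)\}$,
\[
\delta\big(S^i(\tau,\bA),S^i(\tau,\bB)\big)\succ\delta(A^{-i},B^{-i}).
\]
\item\label{S3} \emph{Time consistency:} $S^i(\sigma,\bA)=S^i(\tau,\bA)$ a.s.\ on $\{A^i=S^i(\tau,\bA)\text{ on }[0,\sigma)\}$.
\end{enumerate}
\end{definition}

A \emph{subgame} is any pair $(\tau,\bH)\in\mathcal T\times\cA^N$. Let $\mathcal H$ be the set of $\bX\in\cA^N$ that equal $\bH$ on $[0,\tau)$. A \emph{play} of $\bS=(S^1,\dots,S^N)$ in the subgame is an $\bX\in\mathcal H$ with $X^j=S^j(\tau,\bX)$ for all $j$. A \emph{deviation} of player $i$ is any $B\in\cA$ that equals $H^i$ on $[0,\tau)$. A \emph{play against} $B$ is an $\bX\in\mathcal H$ with $X^i=B$ and $X^j=S^j(\tau,\bX)$ for $j\ne i$.

\begin{proposition}\label{wellposed}
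In every subgame, a profile of closed-loop strategies has at most one play, and at most one play against each deviation. These plays exist if the maps $S^j(\tau,\cdot)$ are bounded on $\mathcal H$ by a fixed element of $\cA$.
\end{proposition}

\begin{proof}
We argue as in the ultrametric fixed point theorem \cite{PC}. In each case the plays are the fixed points of a map $\Phi:\mathcal H\to\mathcal H$ which, by \ref{S2}, satisfies $\delta(\Phi\bA,\Phi\bB)\succ\delta(\bA,\bB)$. Two fixed points therefore have $\delta=T$.

For existence, put $\ell(\bA):=\delta(\bA,\Phi\bA)$. From
$\delta(\bA,\bB)\ge\ell(\bA)\wedge\delta(\Phi\bA,\Phi\bB)\wedge\ell(\bB)$
we get $\delta(\bA,\bB)\ge\ell(\bA)\wedge\ell(\bB)$. Choose $\bA^k$ such that $\zeta:=\sup_k\ell(\bA^k)$ is the essential supremum of $\ell$ over $\mathcal H$. The restrictions of the $\bA^k$ to $[0,\ell(\bA^k))$ fit together into a process on $[0,\zeta)$. By the assumed bound, its left limit at $\zeta$ is finite on $\{\zeta<T\}$. Continuing it by that limit gives an $\bA\in\mathcal H$. Then $\ell(\bA)\ge\ell(\bA^k)$ for all $k$, so $\zeta\ge\ell(\Phi\bA)\succ\ell(\bA)=\zeta$. Hence $\zeta=T$.
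\end{proof}

\begin{definition}\label{def.eq}
A profile $\bS$ is a \emph{Nash equilibrium of the subgame} $(\tau,\bH)$ if it has a play $\mathbf Y$ and if, for every $i$ and every deviation of player $i$, the play $\bX$ against that deviation exists and satisfies $J^i_\tau(\mathbf Y)\le J^i_\tau(\bX)$. It is a \emph{closed-loop Nash equilibrium} if this holds for $\tau=0$, and it is \emph{subgame perfect} if this holds in every subgame. Its \emph{outcome} is its play for $\tau=0$.
\end{definition}

\begin{remark}
The delay in \ref{S2} has no uniform lower bound, and it does not apply to exogenous information. Nor does it restrict a deviator. Any feedback rule that yields a play, even one reacting instantaneously, produces a control $B$, and Definition \ref{def.eq} tests every such control.
\end{remark}

\section{Open-Loop Subgames and Settlements}\label{sec.settle}

\subsection{Preliminary Lemmas}
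We call an object built from data at a stopping time $\tau$ \emph{local} if, whenever two sets of data coincide on an event in $\F_\tau$, the two objects coincide a.s.\ on that event. The following lemma adapts \cite[Theorem 2.3]{DF} and is proved in Appendix \ref{app}.

\begin{lemma}\label{open}
Let Conditions (\ref{H1})--(\ref{H3}) of Assumption \ref{H} hold, and let $(\tau,a)$ be a position.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The best reply $R^i_\tau(a^i,P^{-i})$ exists, is unique, has finite cost, and is nondecreasing in $(a^i,P^{-i})$.
\item There is a least open-loop equilibrium $\least^{\tau,a}$ from $(\tau,a)$, and it is nondecreasing in $a$. If $a'\ge a$, each open-loop equilibrium from $(\tau,a)$ lies below one from $(\tau,a')$.
\item Best replies and least equilibria are local. Restricted to $[\sigma,T)$, where $\sigma\ge\tau$ is a stopping time, a best reply or an open-loop equilibrium remains one from its left limit at $\sigma$.
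\end{enumerate}
\end{lemma}

Assumption \ref{H} is in force from now on. Let $\bZ^n$ be the least open-loop equilibrium from $(0,(n,\dots,n))$. By Lemma \ref{open}, on $[\tau,T)$ we have
\begin{equation}\label{dom}
\least^{\tau,a}\le\bZ^n\ \text{ on }\{a\le\bZ^n_{\tau-}\},\qquad R^i_\tau(b,c)\le Z^{n,i}\ \text{ on }\{b\le n,\ c\le n\}.
\end{equation}
Taking c\`adl\`ag versions of all martingales, define
\[
K_t:=\E\Big[\int_0^T\Lambda_s\,ds\,\Big|\,\F_t\Big],\qquad
\kappa_t:=1+\sup_{s\le t}\Big(K_s+|f_s|+\max_i\frac1{f^{i,1}_s}\Big),
\]
where $f^{i,1}$ is the first coordinate of $f^i$. A player can stay where she is, and she can translate a control by a constant without changing its increments. Hence
\begin{equation}\label{Mlip}
0\le M^i_\sigma(a)\le K_\sigma(1+|a|),\qquad |M^i_\sigma(a)-M^i_\sigma(a')|\le K_\sigma|a-a'|.
\end{equation}

Next let $\bX$ be a plan and let $\sigma\le\sigma'$ be stopping times. Let $c$ be $\F_\sigma$-measurable with $X^{-i}\le c$ on $[\sigma,\sigma')$, and let $c'\le c$ be $\F_{\sigma'}$-measurable. Use the control that follows $X^i$ before $\sigma'$ and $R^i_{\sigma'}(X^i_{\sigma'-},c)$ afterwards, and then apply Condition (\ref{H2}). This gives
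\begin{equation}\label{dpp}
M^i_\sigma(X^i_{\sigma-},c)\le\E\bigg[\int_\sigma^{\sigma'}h^i_t(\bX_t)\,dt+\int_{[\sigma,\sigma')}f^i_t\,dX^i_t+M^i_{\sigma'}(X^i_{\sigma'-},c')\,\bigg|\,\F_\sigma\bigg].
\end{equation}

Fix deterministic dates $0=T_0<T_1<\cdots$ increasing to $T$. The next lemma bounds from below what a player gains from her opponents' future investments.

\begin{lemma}\label{gain}
There are adapted right-continuous processes $\gamma^n$, $n\ge1$, with values in $(0,1]$ and nonincreasing in both $t$ and $n$, with the following property. Let $\bP$ be a plan starting no later than $\sigma\in\mathcal T$. Let $F\in\F_\sigma$ be an event on which $T_{k-1}\le\sigma<T_k$, $P^{-i}_\sigma\le n$, and $\bP$ is an open-loop equilibrium from $(T_k,\bP_{T_k-})$. Then, for every control $B$ starting at $\sigma$,
\begin{equation}\label{gain.eq}
J^i_\sigma(B,P^{-i})\le J^i_\sigma(B,P^{-i}_\sigma)-8\gamma^n_\sigma\qquad\text{on }F.
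\end{equation}
In particular, every open-loop equilibrium $\bP$ satisfies $\Sigma^i_\sigma(\bP)\ge8\gamma^n_\sigma$ on $\{P^{-i}_\sigma\le n\}$, and is therefore sustainable.
\end{lemma}

\begin{proof}
Write $U^{-i,s}:=(U^{j,s})_{j\ne i}$ and set
\[
\xi^{i,n,k}:=1\wedge\int_{T_k}^T\ \min_{0\le c\le n}\Big(h^i_t(0,c)-h^i_t\big(0,c\vee U^{-i,T_k}_t\big)\Big)dt .
\]
By Condition (\ref{H2}) and compactness, $\xi^{i,n,k}>0$ whenever some coordinate of $U^{-i,T_k}$ eventually exceeds $n$. Condition (\ref{H4}) then gives $\E[\xi^{i,n,k}|\F_{T_k}]>0$ a.s. A nonnegative martingale on $[0,T_k]$ with a.s.\ positive terminal value has an a.s.\ positive infimum. Thus
\[
\gamma^n_t:=\frac18\ \min_{i,\ n'\le n}\ \ \min_{k:\,T_{k-1}\le t}\ \ \inf_{s\le t\wedge T_k}\E[\xi^{i,n',k}|\F_s]
\]
is positive and has the stated regularity and monotonicity.

Put $c:=P^{-i}_\sigma$. The difference $h^i_t(B_t,c)-h^i_t(B_t,P^{-i}_t)$ is nonnegative for $t\ge\sigma$. On $F$, Lemma \ref{open}(i) gives $P^{-i}\ge c\vee U^{-i,T_k}$ on $[T_k,T)$. For these times, Conditions (\ref{H1}) and (\ref{H2}) yield
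\[
h^i_t(B_t,c)-h^i_t(B_t,P^{-i}_t)\ge h^i_t(0,c)-h^i_t(0,P^{-i}_t)\ge h^i_t(0,c)-h^i_t\big(0,c\vee U^{-i,T_k}_t\big).
\]
Integrating and conditioning on $\F_\sigma$ proves \eqref{gain.eq}. For the last claim, take $B=R^i_\sigma(P^i_{\sigma-},c)$ and use $J^i_\sigma(\bP)\le J^i_\sigma(B,P^{-i})$.
\end{proof}

\subsection{Existence of Settlements}
For $t<T$ and $x\ge0$ define
\[
n(t,x):=\big\lceil(1+\kappa_t^2)(x+2)\big\rceil,\qquad \eps_t(x):=\frac{\gamma_t^{n(t,x)}}{4\kappa_t}\in(0,1].
\]
The tolerance $\eps_t(x)$ is nonincreasing in $t$ and in $x$. Let $e^i\in\R^{Nd}$ be the unit vector of the first coordinate of player $i$. In the next lemma, $\lambda$ is the lump paid by a deviator. The plan $\bG$ collects small moves that the other players cannot cancel in time.

\begin{lemma}\label{settle}
Let $(\tau,a)$ be a position and let $i$ be a player. Let $x$ and $q$ be $\F_\tau$-measurable, with
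\[
|a|\le x,\qquad q\ge a,\qquad q^i=a^i,\qquad |q-a|\le\eps_\tau(x).
\]
Let $\bG\le q$ be a plan from $(\tau,a)$. Then there are a stopping time $\theta\in(\tau,T)$, an $\F_\tau$-measurable $\lambda\ge\eps_\tau(x)$ and a plan $\bPi$ from $(\tau,a+\lambda e^i)$, all local in the data, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bPi=\bG+\lambda e^i$ on $[\tau,\theta)$, and $\bPi=\least^{\theta,\bPi_{\theta-}}$ on $[\theta,T)$;
\item $\Sigma^j_\sigma(\bPi)>0$ for every player $j$ and every stopping time $\sigma\ge\tau$;
\item $f^{i,1}_\tau\lambda+J^i_\tau(\bPi)=M^i_\tau(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By locality we may assume that $n:=n(\tau,x)$ is constant and that $T_{k-1}\le\tau<T_k$ for a fixed $k$. Abbreviate $\gamma:=\gamma^n_\tau$, $\kappa:=\kappa_\tau$ and $\eps:=\eps_\tau(x)=\gamma/(4\kappa)$. Set
\[
w_t:=\int_\tau^t\Lambda_s\,ds+\sup_{\tau\le r,s\le t}|f_r-f_s|,
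\]
\[
\theta:=T_k\wedge\inf\big\{t\ge\tau:\ w_t|\bZ^n_t|>\gamma\ \text{ or }\ \kappa_t>2\kappa\ \text{ or }\ \gamma^n_t<\gamma/2\big\}.
\]
Right-continuity gives $\theta>\tau$. Let $\bar\lambda:=\kappa^2(x+2)$. For $\F_\tau$-measurable $\lambda\in[0,\bar\lambda]$, define the plan $\bPi^\lambda$ from $(\tau,a+\lambda e^i)$ by the formulas in (a). Since $|q|+\bar\lambda\le n$, we have $\bPi^\lambda\le n$ before $\theta$.

\bigbreak\noindent
\textit{(Step 1) Every $\bPi^\lambda$ satisfies \textup{(b)}, and its surpluses are at least $2\gamma$ before $\theta$.}
\smallbreak\noindent
On $\{\sigma\ge\theta\}$ apply Lemma \ref{gain}. On $\{\sigma<\theta\}$, write $\bPi$ for $\bPi^\lambda$ and let
\[
b:=\Pi^j_{\sigma-},\qquad c:=\Pi^{-j}_\sigma,\qquad B:=R^j_\sigma(b,c).
\]
By \eqref{dom}, $B\le Z^{n,j}$. Let $B'$ equal $b$ on $[\sigma,\theta)$ and $B$ on $[\theta,T)$. Postponing investments to $\theta$ costs at most $w_\theta|B_{\theta-}-b|\le\gamma$ on every path, so
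\[
J^j_\sigma(B',c)\le M^j_\sigma(b,c)+\gamma .
\]
Obtain $B''$ by adding to $B'$ the increments of $\Pi^j$ on $[\sigma,\theta)$. Their total size is at most $\eps$, and both $K$ and $|f|$ are at most $2\kappa$ before $\theta$. Therefore
\[
J^j_\sigma(B'',c)\le J^j_\sigma(B',c)+4\kappa\eps\le M^j_\sigma(b,c)+2\gamma .
\]
Now $B''=\Pi^j$ before $\theta$, and $\Pi^j$ is a best reply from $\theta$ on. Since $\theta\le T_k$, inequality \eqref{gain.eq} applies, and
\[
J^j_\sigma(\bPi)\le J^j_\sigma(B'',\Pi^{-j})\le J^j_\sigma(B'',c)-8\gamma^n_\sigma\le M^j_\sigma(b,c)-2\gamma .
\]

\bigbreak\noindent
\textit{(Step 2) The cost $\phi(\lambda):=f^{i,1}_\tau\lambda+J^i_\tau(\bPi^\lambda)$ satisfies}
\begin{equation}\label{oneside}
\phi(\lambda')\le\phi(\lambda)+\kappa(\lambda'-\lambda)\qquad\text{\textit{for} }\lambda\le\lambda'.
\end{equation}
By Lemma \ref{open}(ii), $\bPi^{\lambda'}\ge\bPi^\lambda$. Let $B$ be $\Pi^{\lambda,i}$ with its first coordinate translated by $\lambda'-\lambda$. It agrees with $\Pi^{\lambda',i}$ before $\theta$. Optimality from $\theta$ on, Condition (\ref{H2}) and Condition (\ref{H3}) give, in this order,
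\[
J^i_\tau(\bPi^{\lambda'})\le J^i_\tau(B,\Pi^{\lambda',-i})\le J^i_\tau(B,\Pi^{\lambda,-i})\le J^i_\tau(\bPi^\lambda)+K_\tau(\lambda'-\lambda).
\]
As $K_\tau+f^{i,1}_\tau\le\kappa$, this proves \eqref{oneside}.

\bigbreak\noindent
\textit{(Step 3) The function $\phi$ attains the value $m:=M^i_\tau(q)$.}
\smallbreak\noindent
Step 1 and \eqref{Mlip} give
\[
\phi(0)\le M^i_\tau(a^i,G^{-i}_\tau)-2\gamma\le m-\gamma,\qquad \phi(\bar\lambda)\ge f^{i,1}_\tau\bar\lambda\ge\kappa(x+2)\ge m .
\]
Consider the family of $\F_\tau$-measurable $\lambda'\in[0,\bar\lambda]$ with $\phi(\lambda')\le m$. It contains $0$ and, by locality, is closed under maxima. Its essential supremum $\lambda$ is thus the limit of an increasing sequence in the family, and \eqref{oneside} gives $\phi(\lambda)\le m$. By \eqref{oneside} again,
\[
\bar\lambda\wedge\big(\lambda+(m-\phi(\lambda))/\kappa\big)
\]
belongs to the family. On $\{\phi(\lambda)<m\}$ we have $\lambda<\bar\lambda$, so this variable exceeds $\lambda$ there. Hence $\phi(\lambda)=m$ a.s. Finally, $m\le\phi(0)+\kappa\lambda$ yields $\lambda\ge\gamma/\kappa\ge\eps$. Take $\bPi:=\bPi^\lambda$. Every operation in the construction is local.
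\end{proof}

\section{Existence and Characterization of Subgame-Perfect Outcomes}\label{sec.main}

\begin{theorem}\label{main}
Under Assumption \ref{H}, the following are equivalent for $\bP\in\cA^N$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bP$ is the outcome of a closed-loop Nash equilibrium.
\item $\bP$ is sustainable.
\item $\bP$ is the outcome of a subgame-perfect equilibrium.
\end{enumerate}
Every open-loop equilibrium from $(0,0)$ has these properties. In particular, subgame-perfect equilibria exist.
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and the last two assertions follow from the equivalence and Lemmas \ref{open} and \ref{gain}. Step 1 shows that (a) implies (b). Steps 2--5 show that (b) implies (c).

\bigbreak\noindent
\textit{(Step 1) Nash outcomes are sustainable.}
\smallbreak\noindent
Let $\bP$ be the outcome of a closed-loop Nash equilibrium. The deviation $0$ shows that $\mathcal J^i(\bP)<\infty$. Fix $i$ and $\sigma$, and let $F\in\F_\sigma$ be the event on which the requirement of Definition \ref{def.sust} fails. Let $B$ be the control that switches from $P^i$ to $R^i_\sigma(P^i_{\sigma-},P^{-i}_\sigma)$ at time $\sigma$ on $F$, and equals $P^i$ off $F$. Let $\bX$ be the play against $B$.

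By \ref{S2}, $\delta(X^{-i},P^{-i})\succ\delta(\bX,\bP)$, so $\delta(\bX,\bP)=\delta(B,P^i)$. Thus $\bX=\bP$ before $\sigma$ and off $F$, while $X^{-i}=P^{-i}$ on a right neighbourhood of $\sigma$. Consequently $X^{-i}_t\ge P^{-i}_\sigma$ for all $t>\sigma$, and the two differ on the event \eqref{increase}. By Condition (\ref{H2}), on $F$ we have
\[
J^i_\sigma(\bX)\le M^i_\sigma(P^i_{\sigma-},P^{-i}_\sigma),
\]
with strict inequality on \eqref{increase}. Hence $J^i_\sigma(\bX)<J^i_\sigma(\bP)$ on $F$, which forces $\mathbb P[F]=0$.

\bigbreak\noindent
\textit{(Step 2) Splitting a history into phases.}
\smallbreak\noindent
Fix a sustainable $\bP\in\cA^N$. To an arbitrary $\bX\in\cA^N$ we attach stopping times
\[
0=\tau_0\le\rho_0\le\tau_1\le\rho_1\le\cdots
\]
and sustainable plans $\bP^k$ starting at $\tau_k$. Set $\bP^0:=\bP$, and suppose that $\tau_k$ and $\bP^k$ are given.

\smallbreak
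\emph{Departure.} Let $\rho=\rho_k:=\inf\{t\ge\tau_k:\bX_t\ne\bP^k_t\}$. On $\{\rho<T\}$, the \emph{culprit} $\iota$ is the smallest $i$ with $\inf\{t\ge\tau_k:X^i_t\ne P^{k,i}_t\}=\rho$. This index is $\F_\rho$-measurable.

\smallbreak
\emph{Winding down.} Define
\[
\eta:=\frac1{Nd}\Big(1\wedge\frac{\Sigma^\iota_\rho(\bP^k)}{\kappa_\rho}\Big),\qquad x_t:=\big|\bX_{t-}\vee(\bP^k_\rho+1)\big|,
\]
and, for $t\ge\rho$,
\[
\bC_t:=(\bP^k_\rho+\eta)\wedge\inf_{\rho<s\le t}\Big(\bP^k_{s-}+\frac{\eps_s(x_s)}{Nd}\Big),\qquad \bQ_t:=\bP^k_t\wedge\bC_t,
\]
where $\bC_\rho=\bP^k_\rho+\eta$. So $\bQ$ follows the plan until it meets the nonincreasing cap $\bC$. For $t'>t$ we have $\bC_{t'}\ge\bC_t\wedge\bP^k_t$, and hence $\bQ$ is nondecreasing. It has three further properties.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} For each $t\ge\rho$, $\bQ=\bP^k\wedge\bC_t$ on a right neighbourhood of $t$. Indeed, $\bP^k$ is right-continuous and $\eps_s(x_s)$ is locally bounded away from zero. In particular $\bQ$ is c\`adl\`ag.
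\item\label{Q2} For $t>\rho$, $0\le\bC_t-\bQ_{t-}\le\eps_t(x_t)/(Nd)$. This follows from $\bC_t\ge\bQ_{t-}\ge\bP^k_{t-}\wedge\bC_t$.
\item\label{Q3} $Q^{-\iota}=P^{k,-\iota}$ on a right neighbourhood of $\rho$. If $\eta>0$, use \ref{Q1} and right-continuity. If $\eta=0$, the culprit's surplus vanishes, so by sustainability $P^{k,-\iota}$ is constant on a right neighbourhood of $\rho$.
\end{enumerate}

\smallbreak
\emph{Settlement.} Let $\sigma>\rho$ be a stopping time. Player $j$ is \emph{loyal at} $\sigma$ if $j\ne\iota$ and $X^j=Q^j$ on $[\rho,\sigma)$. Set
\[
(q^j_\sigma,\ G^j):=\begin{cases}(C^j_\sigma,\ P^{k,j}\wedge C^j_\sigma)&\text{if $j$ is loyal at $\sigma$},\\ (X^j_{\sigma-},\ X^j_{\sigma-})&\text{otherwise}.\end{cases}
\]
By \ref{Q2}, Lemma \ref{settle} applies to the position $(\sigma,\bX_{\sigma-})$, the player $\iota$, and $x_\sigma$, $q_\sigma$, $\bG$. Denote the resulting lump and plan by $\lambda_\sigma$ and $\bPi^\sigma$. We say that the culprit \emph{pays} at $\sigma$ if $X^\iota_\sigma=\Pi^{\sigma,\iota}_\sigma$. This means that her first coordinate jumps by exactly $\lambda_\sigma$ and her other coordinates do not jump.

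Exhaust the jumps of $\bX$ by a sequence of stopping times. Let $\tau_{k+1}$ be the infimum of those that exceed $\rho$ and at which the culprit pays. Payments up to a time $t<T$ have size at least $\eps_t(x_t)$, so there are finitely many of them. Thus, on $\{\rho<T\}$, we have $\tau_{k+1}>\rho$, and the infimum is attained when it is less than $T$. By locality, $\tau_{k+1}$ does not depend on the exhausting sequence. Put $\bP^{k+1}:=\bPi^{\tau_{k+1}}$, which is sustainable by Lemma \ref{settle}(b).

\smallbreak
We call $(\rho_k,\tau_{k+1}]$ a \emph{dispute}. The \emph{current plan} at $\sigma\in\mathcal T$ is $\bP$ if $\sigma=0$, and otherwise
\[
\bW^\sigma:=\begin{cases}\bP^k&\text{if }\tau_k<\sigma\le\rho_k,\\ \bPi^\sigma&\text{if }\rho_k<\sigma\le\tau_{k+1}.\end{cases}
\]
The construction is nonanticipative:
\begin{equation}\label{past}
\bX\text{ and }\bX'\text{ have the same current plan at $\sigma$, a.s.\ on }\{\sigma\le\delta(\bX,\bX')\}.
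\end{equation}
To see this, put $\delta:=\delta(\bX,\bX')$ and use induction on $k$. Suppose that the two profiles have the same $\tau_k\wedge\delta$, and the same $\bP^k$ on $\{\tau_k<\delta\}\in\F_{\tau_k}$. Then they have the same $\rho_k\wedge\delta$. On $\{\rho_k<\delta\}$ they have the same culprit, the same $\eta$, and the same cap on $[\rho_k,\delta]$. By locality they have the same $(\lambda_\sigma,\bPi^\sigma)$ on $\{\rho_k<\sigma\le\delta\}$. This gives the induction hypothesis for $k+1$ and proves \eqref{past}.

\bigbreak\noindent
\textit{(Step 3) Obedient behaviour is well defined, and the phases do not accumulate.}
\smallbreak\noindent
We say that player $j$ \emph{obeys from} $\tau$ along $\bX$ if the following holds in every phase $k$.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} If $\rho_k\ge\tau$, then $X^j=P^{k,j}$ on $[\tau_k\vee\tau,\rho_k)$. If moreover $\rho_k<T$, then $j$ is not the culprit and $X^j=Q^j$ on $[\rho_k,\tau_{k+1}]$.
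\item\label{O2} Suppose $\rho_k<\tau\le\tau_{k+1}$. If $j$ is the culprit, she pays at $\tau$. If she is loyal at $\tau$, then $X^j=Q^j$ on $[\tau,\tau_{k+1}]$. In the remaining case $X^j=X^j_{\tau-}$ on $[\tau,\tau_{k+1}]$.
\end{enumerate}

Let $\tau\in\mathcal T$, $\bA\in\cA^N$ and $I\subset\{1,\dots,N\}$. We claim that there is exactly one $\bX\in\cA^N$ such that $\bX=\bA$ on $[0,\tau)$, $X^j=A^j$ for $j\notin I$, and every $j\in I$ obeys from $\tau$. We also claim that $\tau_k\uparrow T$ along $\bX$. The argument below is applied first with $I=\emptyset$ and $\tau=0$. That case shows that $\tau_k\uparrow T$ along every profile, so that in general $\tau$ falls in some phase of $\bA$.

Starting from that phase, the rules determine $\bX$ recursively. If $\tau$ lies in a dispute, \ref{O2} governs the rest of that dispute. In each phase with $\rho_k\ge\tau$, \ref{O1} and \ref{Q3} keep the players in $I$ on $\bP^k$ beyond $\rho_k$. So $\rho_k$ and $\iota$ are determined by the given controls of the players outside $I$. During a dispute, the process $x$ is unaffected by the obedient players, who either stay below $\bP^k_{\rho_k}+1$ or do not move. Hence $\bC$ and $\bQ$, and then $\tau_{k+1}$ and $\bP^{k+1}$, are determined without circularity. At $\tau_{k+1}$ each $j\in I$ is at $P^{k+1,j}_{\tau_{k+1}}$, as the next phase requires. This defines $\bX$ uniquely on $[0,\tau_\infty)$, where $\tau_\infty:=\lim_k\tau_k$.

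Consider a path on which $\tau_\infty<T$. For $k\ge1$, let $\theta_k$ be the time $\theta$ attached to $\bP^k$ by Lemma \ref{settle}. By \eqref{dom}, outside one null set and for all $n$ and $k\ge1$,
\begin{equation}\label{propagate}
\bP^k\le\bZ^n\text{ on }[\tau_k,\theta_k)\quad\Longrightarrow\quad\bP^k\le\bZ^n\text{ on }[\tau_k,T).
\end{equation}
Take $k_0\ge1$ with $\tau_{k_0}\ge\tau$. Choose $n$ such that $\bP^{k_0}\le n$ before $\theta_{k_0}$, and $A^j_{\tau_\infty}+1\le n$ for all $j\notin I$. Then $\bP^{k_0}\le\bZ^n$.

Suppose that $\bP^k\le\bZ^n$ for some $k\ge k_0$. On $[\tau_{k+1},\theta_{k+1})$ we have $P^{k+1,j}\le P^{k,j}$ for $j\in I$, since these players are loyal. For $j\notin I$ we have $P^{k+1,j}\le A^j_{\tau_{k+1}}+1\le n$ on the same interval. By \eqref{propagate} and induction, $\bP^k\le\bZ^n$ for all $k\ge k_0$.

In all these phases, therefore, $x\le\bar x:=|\bZ^n_{\tau_\infty}+1|$, and every payment is at least $\eps_{\tau_\infty}(\bar x)>0$. These payments are infinitely many distinct jumps of the controls $A^j$, $j\notin I$, on $[0,\tau_\infty]$. This is impossible, so $\tau_\infty=T$ a.s.

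\bigbreak\noindent
\textit{(Step 4) Obedience is a closed-loop strategy.}
\smallbreak\noindent
Define $S^j(\tau,\bA):=X^j$, where $\bX$ is given by Step 3 with $I=\{j\}$. Property \ref{S1} is clear. By uniqueness, $X^j=S^j(\tau,\bX)$ holds for a profile $\bX$ exactly when $j$ obeys from $\tau$ along $\bX$.

We first show that, if $j$ obeys from $\tau$ and $\sigma\ge\tau$, then
\begin{equation}\label{germ}
X^j=W^{\sigma,j}\quad\text{on a right neighbourhood of }\sigma .
\end{equation}
If $\sigma$ is not in a dispute, this follows from \ref{O1}, \ref{Q3} and $\tau_{k+1}\succ\rho_k$. If $\sigma=\tau_{k+1}$, the same argument applies to phase $k+1$, because $\bW^\sigma=\bP^{k+1}$. If $\rho_k<\sigma<\tau_{k+1}$, then $j$ is not the culprit. By \ref{Q1} and Lemma \ref{settle}(a), she then follows $G^j=\Pi^{\sigma,j}$ on a right neighbourhood of $\sigma$.

To prove \ref{S2}, let $\bX$ and $\bX'$ be built from $(\tau,\bA)$ and $(\tau,\bB)$, and put $\delta:=\delta(\bX,\bX')$. On the event in \ref{S2} we have $\delta\ge\tau$. If $\delta=T$ there is nothing to prove. If $\delta<T$, then \eqref{past} and \eqref{germ} give $X^j=X'^j$ on a right neighbourhood of $\delta$. Thus $\delta(X^j,X'^j)>\delta$, and consequently $\delta=\delta(A^{-j},B^{-j})$.

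For \ref{S3}, let $\bX$ be built from $(\tau,\bA)$. By \ref{O1} and \ref{O2}, a player who obeys from $\tau$ also obeys from any $\sigma\ge\tau$. So $S^j(\sigma,\bX)=X^j$. On the event in \ref{S3}, $\bX=\bA$ before $\sigma$ and $X^{-j}=A^{-j}$. There \ref{S2} gives $S^j(\sigma,\bA)=S^j(\sigma,\bX)=S^j(\tau,\bA)$.

\bigbreak\noindent
\textit{(Step 5) No deviation is profitable in any subgame.}
\smallbreak\noindent
Fix a subgame $(\tau,\bH)$, a player $p$ and a deviation $B$ of that player. By Step 3, the play $\mathbf Y$ of $\bS$ and the play $\bX$ against $B$ exist. Nobody departs along $\mathbf Y$ from $\tau$ on, so $\mathbf Y=\bW^\tau$ on $[\tau,T)$. By \eqref{past}, $\bW^\tau$ is the same for $\bX$ and $\mathbf Y$.

Along $\bX$, let $\sigma_1,\sigma_2,\dots$ be the successive times $\tau_{k+1}\ge\tau$ at which $p$ pays, set equal to $T$ once there are no more. Put $\sigma_0:=\tau$; it may happen that $\sigma_1=\tau$. By Step 3, $\sigma_r\uparrow T$. Define
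\[
v_0:=J^p_\tau(\mathbf Y),\qquad v_r:=M^p_{\sigma_r}(q_{\sigma_r})\quad(r\ge1),
\]
\[
D(s,t):=\int_s^th^p_u(\bX_u)\,du+\int_{[s,t)}f^p_u\,dB_u .
\]
We claim that
\begin{equation}\label{submart}
v_r\le\E\big[D(\sigma_r,\sigma_{r+1})+v_{r+1}\,\big|\,\F_{\sigma_r}\big],\qquad r\ge0 .
\end{equation}

Suppose first that $r=0$ and that $\tau$ lies in a dispute with culprit $p$. Then $v_0=M^p_\tau(B_{\tau-},q^{-p}_\tau)$ by Lemma \ref{settle}(c). The opponents obey and the cap is nonincreasing. Hence $X^{-p}\le q^{-p}_\tau$ on $[\tau,\sigma_1)$, and $q^{-p}_{\sigma_1}\le q^{-p}_\tau$. So \eqref{submart} follows from \eqref{dpp}.

In all other cases there is a $k$ with $\tau_k\le\sigma_r\le\rho_k$. This includes the case where $r=0$ and $\tau$ lies in a dispute with another culprit, since that culprit pays at $\tau$. For $r=0$ we have $v_0=J^p_\tau(\bP^k)$ and $B_{\tau-}=P^{k,p}_{\tau-}$. For $r\ge1$, Lemma \ref{settle}(c) gives
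\[
v_r=f^{p,1}_{\sigma_r}\lambda_{\sigma_r}+J^p_{\sigma_r}(\bP^k).
\]
The same payment appears in $D(\sigma_r,\sigma_{r+1})$, and we cancel it from both sides of \eqref{submart}. Thus, for every $r$, we may regard $B$ as a control from $(\sigma_r,P^{k,p}_{\sigma_r-})$ and replace $v_r$ by $J^p_{\sigma_r}(\bP^k)$.

Write $\rho:=\rho_k$. Since $\bX=\bP^k$ on $[\sigma_r,\rho)$,
\[
J^p_{\sigma_r}(\bP^k)=\E\big[D(\sigma_r,\rho)+J^p_\rho(\bP^k)\,\big|\,\F_{\sigma_r}\big].
\]
On $\{\rho<T\}$ the culprit is $p$, and the dispute ends at $\sigma_{r+1}$. By \eqref{Mlip} and the choice of $\eta$,
\[
J^p_\rho(\bP^k)=M^p_\rho(B_{\rho-},P^{k,-p}_\rho)-\Sigma^p_\rho(\bP^k)\le M^p_\rho(B_{\rho-},C^{-p}_\rho).
\]
All opponents are loyal throughout this dispute. So $X^{-p}\le C^{-p}_\rho$ on $[\rho,\sigma_{r+1})$, and $q^{-p}_{\sigma_{r+1}}\le C^{-p}_\rho$. Applying \eqref{dpp} between $\rho$ and $\sigma_{r+1}$ completes the proof of \eqref{submart}.

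For $r\ge1$, Condition (\ref{H2}) gives $v_r\le J^p_{\sigma_r}(B,0)$. Iterating \eqref{submart}, we obtain
\begin{equation}\label{final}
J^p_\tau(\mathbf Y)\le J^p_\tau(\bX)+\E\big[J^p_{\sigma_r}(B,0)\,\big|\,\F_\tau\big].
\end{equation}
Let $F_n:=\{J^p_\tau(\bX)+|B_{\tau-}|\le n\}$. The control $1_{F_n}1_{[\tau,T)}(B-B_{\tau-})$ has finite expected price. By the two parts of Condition (\ref{H3}), $\E[1_{F_n}J^p_\tau(B,0)]<\infty$. Since $\sigma_r\uparrow T$, the last term of \eqref{final} tends to $0$ on $F_n$ by dominated convergence. Hence $J^p_\tau(\mathbf Y)\le J^p_\tau(\bX)$ on $\bigcup_nF_n=\{J^p_\tau(\bX)<\infty\}$, and the inequality is trivial elsewhere. So $\bS$ is subgame perfect, and its outcome is $\bW^0=\bP$.
\end{proof}

\begin{remark}[Scope of the Theorem]
The equilibrium strategies depend on the history, and we make no claim about Markov perfection. It is the path of an open-loop equilibrium that is supported, not the commitment to that path after a deviation. The proof uses unbounded fuel to make large lumps available, and Condition (\ref{H4}) to keep surpluses positive. It does not cover fuel constraints, terminal costs or negative spillovers.
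\end{remark}

\section{Applications and Examples}\label{sec.app}

\subsection{Closed-Loop versus Open-Loop Costs}
The ability to react can leave a player worse off than any open-loop equilibrium does.

\begin{theorem}\label{worst}
Under Assumption \ref{H}, the maximum of $\mathcal J^i$ over all subgame-perfect outcomes is attained and equals $\E[M^i_0(0,0)]$. It is strictly larger than the cost of player $i$ in every open-loop equilibrium.
\end{theorem}

\begin{proof}
A sustainable $\bP$ satisfies $J^i_0(\bP)\le M^i_0(0,P^{-i}_0)\le M^i_0(0,0)$. For open-loop equilibria the first inequality is strict, by Lemma \ref{gain}.

Apply Lemma \ref{settle} with $\tau=0$, $x=0$, $a=q=0$ and $\bG=0$, and view $\bPi$ as a plan from $(0,0)$. Its cost to player $i$ is $M^i_0(0,0)$. All its surpluses are positive, except that of player $i$ at time $0$, which is zero. Her opponents do not move on $[0,\theta)$, so $\bPi$ is sustainable.
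\end{proof}

It can also make everybody better off.

\begin{theorem}\label{pareto}
Let Assumption \ref{H} hold. Suppose that each $h^i_t$ is continuously differentiable, with strictly negative partial derivatives in the coordinates of $a^{-i}$. Then for every open-loop equilibrium $\bA\in\cA^N$ there is a subgame-perfect outcome $\bP$ with $\mathcal J^i(\bP)<\mathcal J^i(\bA)$ for all $i$.
\end{theorem}

\begin{proof}
Let $g_t:=\gamma_t^{\lfloor|\bA_t|\rfloor+1}$ and
\[
\theta:=T_n\wedge\inf\{t:\ |\bA_t|+\kappa_t+1/g_t>n\}.
\]
This time increases to $T$ as $n\to\infty$. Since $A^j\ge U^{j,0}$, Condition (\ref{H4}) lets us fix $n$ such that $\E\int_0^\theta|A^j_t|\,dt>0$ for all $j$. Let $\mathbf V$ equal $\bA$ before $\theta$ and $\bA_{\theta-}$ from $\theta$ on, so that $|\mathbf V|\le n$.

For $\alpha\in(0,1)$, let $\bP:=(1+\alpha)\bA$ on $[0,\theta)$. Continue it by an open-loop equilibrium from $(\theta,\bP_{\theta-})$ that lies above $\bA$; this exists by Lemma \ref{open}(ii). Optimality from $\theta$ on gives, for $\sigma\le\theta$,
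\begin{equation}\label{compare}
J^i_\sigma(\bP)\le J^i_\sigma(A^i+\alpha V^i,P^{-i}).
\end{equation}
On $\{\sigma<\theta\}$ the right-hand side is at most $J^i_\sigma(\bA)+2n^2\alpha$. By \eqref{Mlip} and Lemma \ref{gain}, on that event
\[
\Sigma^i_\sigma(\bP)\ge\Sigma^i_\sigma(\bA)-3n^2\alpha\ge8/n-3n^2\alpha .
\]
From $\theta$ on, the surpluses are positive by Lemma \ref{gain}. So $\bP$ is sustainable for small $\alpha$, and Theorem \ref{main} applies.

By \eqref{compare} and Condition (\ref{H2}), $\mathcal J^i(\bP)\le\psi^i(\alpha)$, where
\[
\psi^i(\alpha):=\E\bigg[\int_0^Th^i_t\big(A^i_t+\alpha V^i_t,\,(1+\alpha1_{\{t<\theta\}})A^{-i}_t\big)dt+\int_{[0,T)}f^i_t\,d(A^i+\alpha V^i)_t\bigg].
\]
We have $\psi^i(0)=\mathcal J^i(\bA)$, and Condition (\ref{H3}) allows us to differentiate under the expectation. The terms involving $V^i$ contribute zero at $\alpha=0$, because both $A^i+\alpha V^i$ and $A^i-\alpha V^i$ belong to $\cA$ and $A^i$ is optimal. Thus
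\[
(\psi^i)'(0+)=\E\int_0^\theta\nabla_{a^{-i}}h^i_t(\bA_t)\,A^{-i}_t\,dt<0 ,
\]
and any sufficiently small $\alpha$ works for all players.
\end{proof}

\subsection{Examples}\label{sec.ex}
Condition (\ref{H4}) follows from a net-present-value test. Suppose that for all $s<T$ and $n\in\mathbb N$ there is $u\in[s,T)$ such that the event
\[
\Gamma:=\bigg\{|f^i_u|<\E\Big[\int_u^T\min_{b\ge0,\,|b|\le n}\big(h^i_t(b,0)-h^i_t(b+1,0)\big)dt\,\Big|\,\F_u\Big]\bigg\}
\]
satisfies $\mathbb P[\Gamma|\F_s]>0$ a.s. If $\sup_t|U^{i,s}_t|\le n$ on some nonnull $F\in\F_s$, then adding one unit to each coordinate at time $u$ on $F\cap\Gamma$ would lower the cost. This contradicts the optimality of $U^{i,s}$.

In both examples below, $d=1$, $r>0$ and $f^i_t=e^{-rt}$. Conditions (\ref{H1})--(\ref{H3}) are verified directly.

\smallbreak
\emph{Investment with network benefits.} Firm $i$ earns the profit flow $L^i_t\,\pi_i(a^i)\,\beta_i(a^{-i})$, which corresponds to
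\[
h^i_t(a)=e^{-rt}L^i_t\big(1-\pi_i(a^i)\beta_i(a^{-i})\big).
\]
The functions $\pi_i$ and $\beta_i$ are Lipschitz, strictly increasing in each variable and $(0,1]$-valued, and $\pi_i$ is strictly concave. The $L^i$ are possibly correlated geometric Brownian motions with nonzero volatilities. If $T=\infty$, their drifts are less than $r$. The conditional expectation in $\Gamma$ is a positive multiple of $L^i_u$, so the test is passed for any $u>s$.

\smallbreak
\emph{Tracking with a cost of being ahead.} Let $T=\infty$, let the $L^i$ be Brownian motions, and let
\[
h^i_t(a)=e^{-rt}\Big(\varphi(L^i_t-a^i)+\sum_{j\ne i}\chi(a^i-a^j)\Big).
\]
Here $\varphi$ and $\chi$ are nonnegative and Lipschitz, $\varphi$ is strictly convex, and $\chi$ is convex and strictly increasing. As $L^i_u\to\infty$, the conditional expectation in $\Gamma$ tends to $e^{-ru}\big(\varphi'(\infty)-(N-1)\chi'(\infty)\big)/r$. So Assumption \ref{H} holds whenever $\varphi'(\infty)>r+(N-1)\chi'(\infty)$.

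\appendix

\section{Open-Loop Equilibria from a Random Position}\label{app}

We follow the proof of \cite[Theorem 2.3]{DF}, which builds on \cite{To}. Two results are used.

The first is \cite[Lemma 3.5]{K}. Consider a sequence of adapted, nonnegative, nondecreasing c\`adl\`ag processes on a compact interval, with terminal values bounded in $L^1$. Then the Ces\`aro means of some subsequence converge a.s., in the sense of weak convergence of the associated measures, to a process of the same kind. We apply this on $[0,T]$, compactified if $T=\infty$.

The second is Tarski's theorem \cite{T}. A nondecreasing self-map $\bR$ of a complete lattice has a least fixed point, which is also the least $\bA$ with $\bR(\bA)\le\bA$.

\begin{proof}[Proof of Lemma \ref{open}]
Controls can be pasted along events in $\F_\tau$. We may therefore assume that $a$ is bounded, and minimize the expectation of $J^i_\tau$. By Conditions (\ref{H2}) and (\ref{H3}), staying at $a^i$ has expected cost at most a constant $C$ that does not depend on the opponents.

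(i) Let $(B^k)$ be a minimizing sequence. Apply Kabanov's lemma to the processes with coordinates $\int_{[\tau,\cdot]}f^{i,l}\,dB^{k,l}$. Since $1/f^{i,l}$ is continuous on $[0,T)$, the corresponding Ces\`aro means of the $B^k$ converge $\mathbb P\otimes dt$-a.e.\ to a control $B$ from $(\tau,a^i)$. Its total price is at most the limit of their total prices. Fatou's lemma and convexity show that $B$ is optimal. Strict convexity and right-continuity give uniqueness.

Let $B$ and $B'$ be the best replies for $(a^i,P^{-i})\le(a'^i,P'^{-i})$. Then $B\wedge B'$ is a control from $(\tau,a^i)$, and $B\vee B'$ is one from $(\tau,a'^i)$. Their sum is $B+B'$, so their prices add up to those of $B$ and $B'$. Condition (\ref{H1}) now gives
\[
J^i_\tau(B\wedge B',P^{-i})+J^i_\tau(B\vee B',P'^{-i})\le J^i_\tau(B,P^{-i})+J^i_\tau(B',P'^{-i}).
\]
By uniqueness, $B\wedge B'=B$.

(ii) Any nonempty family of controls has a least upper bound, possibly infinite. It is the right-continuous regularization of the essential suprema at rational times. By (i), the best replies of player $i$ from $(\tau,a^i)$ form an upward directed family, and each has expected price at most $C$. Since $f^i$ is locally bounded away from zero, monotone convergence shows that their least upper bound $\bar R^i$ is finite on $[\tau,T)$.

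The plans between $a$ and $\bar{\bR}=(\bar R^1,\dots,\bar R^N)$ thus form a complete lattice. The joint best-reply map $\bR$ sends this lattice into itself and is nondecreasing. Tarski's theorem gives $\least^{\tau,a}$.

Let $a'\ge a$. The plan $\bA:=\least^{\tau,a'}\wedge\bar{\bR}$ satisfies $\bR(\bA)\le\bA$, so $\least^{\tau,a}\le\least^{\tau,a'}$. If instead $\bA$ is any equilibrium from $(\tau,a)$, the best-reply map from $(\tau,a')$ preserves the part of its lattice lying above $\bA\vee a'$. It therefore has a fixed point there.

(iii) Pasting along an event in $\F_\tau$ preserves best replies and equilibria. Locality follows from the uniqueness of the former and the minimality of $\least^{\tau,a}$. Finally, suppose that a best reply could be improved from $\sigma$ on, on a nonnull event in $\F_\sigma$. Switching to the improvement on that event would lower its finite expected cost from $\tau$, which is impossible.
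\end{proof}

\end{document}
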